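\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\PGL}{\mathrm{PGL}}
\newcommand{\PSL}{\mathrm{PSL}}
\newcommand{\Ev}{\mathrm{Ev}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Fourier transforms in the standard basis]{Fourier transforms below $n\log n$ for all subgroups of $\PGL_2(q)$ in fixed characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
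Li and Xing attach a fast Fourier transform (FFT) to certain smooth subgroups $G$ of $\PGL_2(q)$. It evaluates a polynomial of degree less than $n=|G|$ on an orbit of $G$ in $O(n\log n)$ operations, provided that the polynomial is written in a basis adapted to $G$. In the standard basis, the best published bound for a general additive subgroup of $\F_q$ has been $O(n\log^2n)$ since 1996. We show that in fixed characteristic $p$ neither the adapted basis nor smoothness is needed. For every subgroup $G$ of $\PGL_2(q)$, evaluation and interpolation in the standard basis on an orbit of size $n=|G|$ in $\PP^1(\F_q)$ take $O(n(\log n)^{1-\delta})$ operations in $\F_q$, where $\delta>0$ depends only on $p$ and precomputation is not counted. This includes every additive subgroup of $\F_q$. The main step reduces an additive transform to a Kronecker product of two smaller ones, so that OpenAI's recent saving for Kronecker powers can be applied to it.
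\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Given a set $\calP$ of $n$ points of a finite field $\F_q$, multipoint evaluation (MPE for short) maps the coefficients of a polynomial $f\in\F_q[x]_{<n}$ to its values on $\calP$. Interpolation is the inverse map. An FFT speeds up both by exploiting a symmetry of $\calP$. When the characteristic $p$ is small, a common choice of $\calP$ is an $\F_p$-subspace of $\F_q$. Such additive FFTs are used in polynomial arithmetic, Reed--Solomon coding and proof systems \cite{GM10,LCH14,SBG26}.

\subsection{Previous work}
The Cooley--Tukey algorithm \cite{CT65} evaluates on a multiplicative group of smooth order $n$ in $O(n\log n)$ operations. Additive FFTs began with Wang and Zhu \cite{WZ88} and Cantor \cite{Can89}. For an arbitrary subspace in characteristic two, von zur Gathen and Gerhard \cite{GG96} obtained the bound $O(n\log^2n)$. Gao and Mateer \cite{GM10} lowered the number of multiplications to $O(n\log n)$, but still needed $O(n\log^2n)$ additions. They also reached $O(n\log n\log\log n)$ operations for subspaces spanned by a Cantor basis. Such subspaces exist only in special fields, and Coxon \cite{Cox18} found other favourable subspaces in fields of smooth degree.

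Lin, Chung and Han \cite{LCH14} achieved $O(n\log n)$ for every subspace by changing the basis of $\F_q[x]_{<n}$. The known conversions from the standard basis to theirs cost $O(n\log^2n)$ in general \cite{LAHC16,Cox18}. The recent study of Samanta, Badakhshan and Gong \cite{SBG26} also has this bound for general subspaces. It is no better than the bound for an arbitrary fixed set of points \cite{BCKL21}.

Li and Xing \cite{LX23} explained the multiplicative and additive FFTs by one construction, the G-FFT. Its evaluation set is an orbit of a subgroup $G$ of $\mathrm{Aut}(\F_q(x)/\F_q)=\PGL_2(q)$, and its basis comes from the fixed fields of a chain of subgroups with small indices. They treat smooth affine groups and cyclic groups of smooth order dividing $q+1$. For additive groups in the standard basis they obtain $O(n\log^2n)$ in every fixed characteristic. Their framework suggests the following question.

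\begin{quote}
\emph{Is the group alone enough for an FFT, without smoothness and without an adapted basis?}
\end{quote}

In a different direction, OpenAI \cite{OAI26} recently computed the complex discrete Fourier transform in $O(n(\log n)^{1-10^{-13}})$ exact operations. That work first saves a power of $\log n$ for Kronecker powers of a fixed matrix. It then uses Good's theorem \cite{Goo58} that a Fourier matrix of order $n_1n_2$, with $\gcd(n_1,n_2)=1$, is a Kronecker product up to permutations. This second step does not apply to a subspace. Inserting a multiplication algorithm of the same speed into the remainder tree \cite{BM74} gives only an exponent of $\log n$ slightly below $2$.

\subsection{Sketch of the additive FFT technique}\label{sec:sketch}
Let $W$ be a subspace of dimension $k$, let $U\subset W$ have dimension $h$, and put $L(x)=\prod_{u\in U}(x-u)$. The usual recursion \cite{GM10,Cox18,SBG26} starts from the $L$-adic expansion
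\begin{equation}\label{eq:adic}
f(x)=\sum_{i<p^h}x^ig_i(L(x)).
\end{equation}
It evaluates each $g_i$ on $L(W)$. This leaves one polynomial of degree less than $p^h$ for each coset of $U$, which is then evaluated on that coset.

There are two difficulties. First, $L$ can have $h+1$ terms, and computing \eqref{eq:adic} by sparse division takes on the order of $h(k-h)p^k$ operations. This accounts for the bound $O(n\log^2n)$. Second, the last stage depends on the coset, so the two stages do not form a Kronecker product. Even if \eqref{eq:adic} were free, the recursion would give only $O(n\log n)$.

\subsection{Our result and comparisons}
We answer the question affirmatively in fixed characteristic. We count additions, subtractions and multiplications by precomputed constants. The value of $f\in\F_q[x]_{<n}$ at $\infty$ means its coefficient of $x^{n-1}$.

\begin{theorem}\label{thm:main}
For every prime $p$ there is $\delta>0$ such that, for every power $q$ of $p$ and $n\ge2$, each of the following maps on $\F_q[x]_{<n}$ and its inverse can be computed in $O(n(\log n)^{1-\delta})$ operations in $\F_q$. The implied constant depends only on $p$.
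\begin{itemize}
\item[(1)] MPE in the standard basis on any coset of any $\F_p$-subspace of $\F_q$ of size $n$.
\item[(2)] Conversion from the standard basis to the Lin--Chung--Han basis of any such subspace, for any complete chain of subspaces in it.
\item[(3)] MPE in the standard basis on any orbit $\calP\subseteq\PP^1(\F_q)$ of any subgroup $G\le\PGL_2(q)$ with $|\calP|=|G|=n$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:main}
\begin{itemize}
\item[(1)] The orbits in part (3) correspond to the completely split rational places of $\F_q(x)^G$, as in \cite{LX23}. The group need not be smooth or solvable. By parts (1) and (2), the Lin--Chung--Han transform itself can also be computed in $o(n\log n)$ operations.
\item[(2)] For cyclic and dihedral groups, and for subfields, the bound follows from Bluestein's reduction \cite{Blu70} once \cite{OAI26} is transferred to characteristic $p$. Our contribution is the case of a general subspace and the cases that depend on it.
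\item[(3)] As in \cite{OAI26}, $\delta$ is tiny and the implied constant is huge. With classical subroutines alone, our reduction gives $O(n\log n(\log\log n)^2)$ for part (1); see Remark~\ref{rem:classical}.
\end{itemize}
\end{remark}

Table~\ref{tab:cmp} compares Theorem~\ref{thm:main} with earlier bounds.

\begin{table}[ht]
\centering\small
\caption{MPE of length $n$ in fixed characteristic ($p=2$ in the first three rows)}\label{tab:cmp}
\begin{tabular}{|c|c|c|c|}
\hline
 & \textbf{evaluation set} & \textbf{basis} & \textbf{operations}\\ \hline\hline
\cite{GG96,GM10,SBG26} & any subspace & standard & $O(n\log^2n)$\\ \hline
\cite{GM10} & Cantor subspace & standard & $O(n\log n\log\log n)$\\ \hline
\cite{LCH14} & any subspace & adapted & $O(n\log n)$\\ \hline
\cite{LX23} & any subspace & standard & $O(n\log^2n)$\\ \hline
\cite{LX23} & orbit of a smooth affine or cyclic $G$ & adapted & $O(n\log n)$\\ \hline
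\textbf{This work} & orbit of size $|G|$ of any $G$ & standard & $O(n(\log n)^{1-\delta})$\\ \hline
\end{tabular}
\end{table}

\subsection{Our techniques}
Let $\Ev_W$ be the matrix of MPE on $W$. As a substitute for Good's theorem we prove a factorization
\begin{equation}\label{eq:good}
\Ev_W=\Pi\,(\Ev_{W'}\otimes\Ev_{U'})\,T,
\end{equation}
in which $\Pi$ is a permutation, $U'$ and $W'$ have about half the dimension of $W$, and $T$ is cheap.

To obtain it we compute \eqref{eq:adic} from Taylor expansions of $f$ at the points of $U$. This takes Taylor shifts, which are cheap, and two substitutions of linearized polynomials, which appear to be as hard as the original problem. We deal with the substitutions in three steps.
\begin{itemize}
\item[(i)] For such a substitution $\varphi$, the map $\varphi\otimes\varphi^{-1}$ costs three Taylor shifts. This is an instance of Whitehead's identity for $\mathrm{diag}(a,a^{-1})$.
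\item[(ii)] Hence \emph{conjugation} by $\varphi$ is cheap whenever the array has another index on which $\varphi^{-1}$ can be applied and later undone. The data along that index may be arbitrary, as in catalytic computation \cite{BCKLS14}.
\item[(iii)] Both substitutions can be turned into conjugations. The first is conjugate to a scaling, by Schr\"oder's equation. The second is a power of Frobenius, and it becomes a conjugation when $U$ is replaced by a Frobenius image $U'$.
\end{itemize}
Iterating \eqref{eq:good} postpones all the small transforms to the end. There they form one Kronecker product with many factors, to which the method of \cite{OAI26} applies.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the model and the subroutines. Section~\ref{sec:additive} proves parts (1) and (2) of Theorem~\ref{thm:main}, and Section~\ref{sec:groups} proves part (3). Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:appendix} proves the versions of the results of \cite{OAI26} that we need in characteristic $p$.

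\section{Preliminary}\label{sec:prelim}
Throughout, $K=\F_q$ has characteristic $p$, and implied constants depend only on $p$. We assume $q>2$, since otherwise $n\le3$. A subspace always means an $\F_p$-subspace of $K$.

\subsection{Linearized polynomials}
A polynomial $\sum_ia_ix^{p^i}$ is called \emph{linearized}. We use three standard facts.
\begin{itemize}
\item For a subspace $W$, the polynomial $L_W=\prod_{w\in W}(x-w)$ is linearized and has a nonzero linear coefficient.
\item Every $\F_p$-linear map $W\to K$ is induced by a linearized polynomial over $K$.
\item A linearized polynomial with nonzero linear coefficient has a linearized inverse under composition modulo $x^{p^j}$, for every $j$.
\end{itemize}
We write $\Ev_W=(w^i)_{w\in W,\,0\le i<|W|}$.

\subsection{Cost and depth of matrices}
Our algorithms are linear straight-line programs over $K$. In particular, permuting the entries of a vector is free. For a matrix $A$ of size $n\times n$, let $c(A)$ be the least number of operations needed to apply $A$, divided by $n$. We call it the \emph{cost per entry}. Clearly
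\[
c(AB)\le c(A)+c(B),\qquad c(A\otimes I)\le c(A),\qquad c(A\oplus B)\le\max\{c(A),c(B)\}.
\]
A monomial matrix, that is, a permutation times an invertible diagonal matrix, has $c(A)\le1$. The factors of a tensor product $K^{n_1}\otimes K^{n_2}\otimes\cdots$ are called \emph{registers}.

\begin{definition}
A \emph{layer} is an invertible matrix that becomes block diagonal, with blocks of size at most two, after its rows and columns are permuted. The \emph{depth} of an invertible matrix is the least positive number of layers of which it is a product.
\end{definition}

Depth is preserved by inversion and transposition, and the depth of a direct sum is at most the largest depth of a summand. By Gaussian elimination, an invertible block diagonal matrix with blocks of bounded size has bounded depth. The next lemma restates the Gao--Mateer algorithm, which \cite{LX23} extends to all $p$.

\begin{lemma}\label{lem:depth}
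If $\dim W=k\ge1$, then $\Ev_W$ has depth $O(k^2)$.
\end{lemma}
\begin{proof}
After scaling the variable, we may assume $1\in W$. Put $y=x^p-x$. For $i=k-2,\dots,0$ we pass from the basis $\{x^ey^{lp^{i+1}}:e<p^{i+2}\}$ of $K[x]_{<p^k}$ to the basis $\{x^ey^{lp^i}:e<p^{i+1}\}$. With $X=x^{p^i}$ we have $y^{p^i}=X^p-X$. So this step rewrites $1,X,\dots,X^{p^2-1}$ in terms of $X^a(X^p-X)^b$, $0\le a,b<p$, and has blocks of size $p^2$.

We arrive at $f=\sum_{i<p}x^ig_i(y)$. Evaluating the $g_i$ on $y(W)$ is a direct sum of $p$ transforms of dimension $k-1$. One Vandermonde block of size $p$ for each coset of $\F_p$ then gives the values of $f$. Thus the depth grows by $O(k)$ from dimension $k-1$ to dimension $k$.
\end{proof}

\subsection{Kronecker products and Taylor shifts}
The complex analogue of the following lemma is due to OpenAI \cite{OAI26}. A proof in characteristic $p$ is given in Appendix~\ref{sec:appendix}.

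\begin{lemma}\label{lem:tools}
There is $\gamma=\gamma(p)\in(0,1)$ with the following properties.
\begin{itemize}
\item[(1)] If $A_1,\dots,A_t$ have depth at most $\Delta$, then $c(A_1\otimes\cdots\otimes A_t)=O(\Delta t^\gamma)$.
\item[(2)] For $n\ge2$, multiplying an element of $K[x]_{<n}$ by a fixed one takes $O(n(\log n)^\gamma)$ operations. So does multiplication by a fixed element of $K[x]/(N)$, where $\deg N=n$.
\end{itemize}
\end{lemma}

Let $N\in K[y]$ have degree $p^j$ and let $a\in K[y]$. On polynomials with $\deg_xF<p^h$ and $\deg_yF<p^j$, where $h\ge1$, we call the map
\[
F(x,y)\longmapsto F(x+a(y),y)\bmod N(y)
\]
a \emph{shift}. Its inverse is the shift by $-a$. For $j=0$ it is an ordinary Taylor shift.

\begin{lemma}\label{lem:shift}
A shift has cost per entry $O((h+j)^\gamma)$.
\end{lemma}
\begin{proof}
The ring $R=K[y]/(N)$ is a product of local rings whose residue fields have more than two elements. Each element of $R$ is therefore a sum of two units, so we may assume that $a$ is a unit. If $F=\sum_iF_ix^i$ with $F_i\in R$, then the coefficient of $x^l$ in $F(x+a)$ is $a^{-l}\sum_i\binom il a^iF_i$. This requires $2p^h$ multiplications by fixed elements of $R$, and $p^j$ applications of the Pascal matrix of size $p^h$. By Lucas's theorem, that matrix is the $h$-th Kronecker power of the Pascal matrix of size $p$. Now apply Lemma~\ref{lem:tools}.
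\end{proof}

\section{Fast Fourier transform via additive subgroups}\label{sec:additive}
We first study linearized substitutions. We then prove the factorization \eqref{eq:good} and iterate it. Finally we deduce the bounds for changes of basis.

\subsection{Linearized substitutions}
Let $N_1,N_2$ be monic linearized polynomials of degree $p^h$, $h\ge1$. An isomorphism of $K$-algebras $\varphi:K[x]/(N_1)\to K[x]/(N_2)$ is called \emph{linearized} if $\varphi(x)$ and $\varphi^{-1}(x)$ are represented by linearized polynomials. Using the standard bases, we regard $\varphi$ as a matrix of size $p^h$.

\begin{lemma}\label{lem:pair}
Let $\varphi$ be a linearized isomorphism of size $p^h$.
\begin{itemize}
\item[(1)] We have $c(\varphi\otimes\varphi^{-1})=O(h^\gamma)$.
\item[(2)] Let $A$ act on $K^{p^h}\otimes K^M$, and put $A'=(\varphi\otimes I_M)^{-1}A(\varphi\otimes I_M)$. Then
\[c(A'\otimes I_{p^h})\le c(A)+O(h^\gamma).\]
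\end{itemize}
\end{lemma}
\begin{proof}
(1) Let $a=\varphi(x)$ and $b=\varphi^{-1}(x)$. In the ring $K[x,y]/(N_1(x),N_2(y))$ we have
\[
N_1(a(y))=N_2(b(x))=0,\qquad a(b(x))=x,\qquad b(a(y))=y.
\]
All these polynomials are additive. Hence the substitutions $x\mapsto x+a(y)$ and $y\mapsto y-b(x)$ define automorphisms of the ring, and each is a shift. Applying the first, the second and the first again gives
\[
F(x,y)\mapsto F(x+a(y),y)\mapsto F(a(y),y-b(x))\mapsto F(a(y),-b(x)).
\]
Now replace $x$ by $-x$ and exchange the two registers, which is a monomial map. Altogether $g_1\otimes g_2$ is sent to $\varphi(g_1)\otimes\varphi^{-1}(g_2)$. Lemma~\ref{lem:shift} gives the bound.

(2) Put $\Psi=\varphi\otimes I_M\otimes\varphi^{-1}$. Then $A'\otimes I_{p^h}=\Psi^{-1}(A\otimes I_{p^h})\Psi$, and (1) applies to $\Psi$ and $\Psi^{-1}$.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $p\le p^j\le q$, and let $E$ be linearized with nonzero linear coefficient. Let $C_E$ be the map $g\mapsto g(E(x))$ on $K[x]/(x^{p^j})$. Then $c(C_E^{\pm1}\otimes I_{p^j})=O(j^\gamma)$.
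\end{lemma}
\begin{proof}
Let $\omega$ generate $K^*$, so that $\omega^{p^i}\ne\omega$ for $0<i<j$. Multiplying $E$ by a nonzero scalar changes $C_E$ by a diagonal factor. We may thus assume $E=\omega x+\sum_{i\ge1}e_ix^{p^i}$. Define $\psi=\sum_{i<j}\psi_ix^{p^i}$ by $\psi_0=1$ and
\[
(\omega^{p^i}-\omega)\psi_i=\sum_{l=1}^ie_l\,\psi_{i-l}^{p^l}\qquad(0<i<j).
\]
Comparing coefficients gives $E(\psi(x))\equiv\psi(\omega x)\pmod{x^{p^j}}$, that is, $C_E=C_\psi^{-1}C_{\omega x}C_\psi$. The matrix $C_{\omega x}$ is diagonal and $C_\psi$ is a linearized isomorphism. Apply Lemma~\ref{lem:pair}(2) with $M=1$ and $A=C_{\omega x}^{\pm1}$.
\end{proof}

\subsection{Splitting the transform}
Let $W$ have dimension $k=h+j$, where $h\ge j\ge1$. Choose a subspace $U\subset W$ of dimension $h$, and put
\[
r=p^j,\qquad U'=\{u^r:u\in U\},\qquad W'=L_U(W).
\]
Then $\dim U'=h$ and $\dim W'=j$. Choose linearized polynomials $b,s,E$ such that
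\[
\begin{gathered}
b(u^r)=u\quad(u\in U),\qquad L_U(E(x))\equiv x\pmod{x^r},\\
s(w)\in W\ \text{ and }\ L_U(s(w))=w\quad(w\in W').
\end{gathered}
\]
Consider polynomials $F(x,y)$ with $\deg_xF<r$ and $\deg_yF<p^h$. They form the tensor product of an $x$-register and a $y$-register. We identify such an $F$ with the polynomial $f(t)=F(t,t^r)\in K[t]_{<p^k}$, which only rearranges coefficients. Define five maps on this space:
\[
\begin{aligned}
S_1F&=F(x+b(y),y)\bmod L_{U'}(y), &\qquad C_EF&=F(E(x),y)\bmod x^r,\\
S_2F&=F(x,y-E(x))\bmod x^r, & \varphi F&=F(x,y^r)\bmod L_U(y),\\
S_3F&=F(x,y+s(x))\bmod L_{W'}(x).
\end{aligned}
\]
The $S_i$ are shifts. The map $\varphi$ acts on the $y$-register as the linearized isomorphism $K[y]/(L_{U'})\to K[y]/(L_U)$ with inverse $y\mapsto b(y)$. If we index $U'$ by $U$, then
\begin{equation}\label{eq:phi}
\Ev_U\,\varphi=\Ev_{U'}.
\end{equation}

\begin{lemma}\label{lem:split}
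There is a permutation matrix $\Pi$ such that
\begin{align}
\Ev_W&=\Pi\,(\Ev_{W'}\otimes\Ev_U)\,S_3S_2\,\varphi\,C_ES_1\label{eq:split1}\\
&=\Pi\,(\Ev_{W'}\otimes\Ev_{U'})\,T,\qquad\text{where }T=(\varphi^{-1}S_3S_2\varphi)\,C_ES_1.\label{eq:split2}
\end{align}
Moreover, $c(T^{\pm1}\otimes I_{p^h})=O(k^\gamma)$.
\end{lemma}
\begin{proof}
Write the $L_U$-adic expansion of $f$ as $f(t)=H(L_U(t),t)$, with $\deg_xH<r$ and $\deg_yH<p^h$. Let $u\in U$. Since $(x+u)^r=x^r+u^r$, we have
\[
(S_1F)(x,u^r)=F(x+u,u^r)\equiv f(x+u)\pmod{x^r}.
\]
Since $L_U(u+E(x))\equiv x\pmod{x^r}$, it follows that
\[
(\varphi C_ES_1F)(x,u)\equiv f(u+E(x))\equiv H(x,u+E(x))\pmod{x^r}.
\]
Both $\varphi C_ES_1F$ and $H(x,y+E(x))$ have degree less than $|U|$ in $y$, so they are congruent modulo $x^r$. Applying $S_2$ and using $\deg_xH<r$, we get
\[
S_2\varphi C_ES_1F=H.
\]
For $w\in W'$ and $u\in U$ we have $(S_3H)(w,u)=H(w,u+s(w))=f(u+s(w))$. The points $u+s(w)$ run through $W$ exactly once. This proves \eqref{eq:split1}, and \eqref{eq:split2} follows from \eqref{eq:phi}.

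For the cost, apply Lemma~\ref{lem:shift} to the $S_i$, Lemma~\ref{lem:comp} to $C_E$ (recall that $j\le h$), and Lemma~\ref{lem:pair}(2) to $A=(S_3S_2)^{\pm1}$.
\end{proof}

\begin{example}
Let $p=2$, $h=j=1$ and $U=\{0,u\}$. Then $L_U=t^2+ut$, $b(y)=y/u$ and $E(x)=x/u$. For $f=t^3$ we have $F=xy$, and
\[
xy\xmapsto{\ S_1\ }xy+uy\xmapsto{\ C_E\ }xy/u+uy\xmapsto{\ \varphi\ }xy+u^2y\xmapsto{\ S_2\ }xy+u^2y+ux.
\]
The result is the expansion $t^3=tL_U+u^2t+uL_U$.
\end{example}

\subsection{The algorithm}
We state the recursion in a form that can be used twice.

\begin{lemma}\label{lem:rec}
Fix $\beta\in[\gamma,1)$ depending only on $p$, and an identity matrix $I$. Let $\cA$ be a family of invertible matrices whose sizes are positive powers of $p$. Assume that each $A\in\cA$ of size $p^k$ has depth $O(k^2)$ and, if $k\ge2$, has a factorization
\[
A=\Pi\,(A_1\otimes A_2)\,T,\qquad c(T^{\pm1}\otimes I)=O(k^\beta),
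\]
where $\Pi$ is a permutation and $A_1,A_2\in\cA$ have sizes $p^{\lfloor k/2\rfloor}$ and $p^{\lceil k/2\rceil}$. Then
\[
c(A^{\pm1}\otimes I)=O\big(k^{1-(1-\beta)^2/3}\big).
\]
\end{lemma}
\begin{proof}
Put $\kappa=k^{(1-\beta)/3}$, and choose $d\ge0$ with $2^d\le k/\kappa<2^{d+1}$. Apply the factorization for $d$ levels. At level $i$ there are $2^i$ matrices, each of size $p^{\lfloor k/2^i\rfloor}$ or $p^{\lceil k/2^i\rceil}$. For $i<d$ these exponents are at least two. We obtain
\[
A=\Pi'\,(A'_1\otimes\cdots\otimes A'_{2^d})\,T',
\]
where $\Pi'$ is a permutation and $T'$ is the product of all the matrices $T$ that occur, each acting on its own registers. Hence
\[
c(T'^{\pm1}\otimes I)=\sum_{i<d}2^i\,O\big((k/2^i)^\beta\big)=O(k\kappa^{\beta-1})=O\big(k^{1-(1-\beta)^2/3}\big).
\]
Each $A_i'$ has depth $O(\kappa^2)$. By Lemma~\ref{lem:tools}(1), their Kronecker product and its inverse have cost per entry $O(\kappa^2k^\gamma)=O(k^{1-(1-\beta)/3})$, which is within the bound.
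\end{proof}

From now on let $\delta_1=(1-\gamma)^2/3$.

\begin{theorem}\label{thm:additive}
Let $W$ be a subspace of size $n=p^k\ge2$ and let $\alpha\in K$. Then MPE and interpolation on $\alpha+W$ in the standard basis take $O(n(\log n)^{1-\delta_1})$ operations.
\end{theorem}
\begin{proof}
A Taylor shift reduces the problem to $\alpha=0$. We may assume $k\ge2$. Put $h=\lceil k/2\rceil$ and $j=\lfloor k/2\rfloor$, and note that $j\ge\lceil h/2\rceil$.

Let $\cA$ consist of the matrices $\Ev_V$ with $1\le\dim V\le h$, and let $I=I_{p^j}$. Splitting such a $V$ into halves by \eqref{eq:split2} needs a spare register of size at most $p^{\lceil h/2\rceil}$, which $I$ provides. By Lemmas~\ref{lem:depth} and~\ref{lem:split}, Lemma~\ref{lem:rec} applies with $\beta=\gamma$. It gives
\begin{equation}\label{eq:batch}
c(\Ev_V^{\pm1}\otimes I_{p^j})=O(k^{1-\delta_1})\qquad(1\le\dim V\le h).
\end{equation}

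For $W$ itself there is no spare register, so we use \eqref{eq:split1} and substitute $\varphi=\Ev_U^{-1}\Ev_{U'}$. This writes $\Ev_W$ as a product of a permutation, three shifts, the map $C_E$, and the four transforms $\Ev_{U'}$, $\Ev_U^{-1}$, $\Ev_U$ and $\Ev_{W'}$. Each of the last five maps acts on one register, and the size of the other register is a multiple of $p^j$. So Lemma~\ref{lem:comp} applies to $C_E$, and \eqref{eq:batch} applies to the four transforms. The same bounds hold for the inverses. Together with Lemma~\ref{lem:shift}, this gives $c(\Ev_W^{\pm1})=O(k^{1-\delta_1})$.
\end{proof}

\begin{remark}\label{rem:classical}
Suppose that we avoid Lemma~\ref{lem:tools}, apply Kronecker factors one at a time, and multiply by the Cantor--Kaltofen algorithm \cite{CK91}. A shift of size $p^k$ then has cost per entry $O(k\log k)$. Iterate \eqref{eq:split2} down to dimension one. There are $O(\log k)$ levels, each with cost per entry $O(k\log k)$. The proof above then gives $O(n\log n(\log\log n)^2)$ operations.
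\end{remark}

\subsection{Changes of basis}
\begin{corollary}\label{cor:adic}
Let $U$ be a subspace and let $2\le n\le q$. The $L_U$-adic expansion \eqref{eq:adic} of $f\in K[x]_{<n}$ can be computed, and $f$ recovered from it, in $O(n(\log n)^{1-\delta_1})$ operations.
\end{corollary}
\begin{proof}
We may assume $n>|U|$. Choose a subspace $W\supset U$ with $n\le|W|<pn$, and evaluate $f$ on $W$. Interpolation on each coset $w+U$ returns $\sum_ix^ig_i(L_U(w))$. Interpolation on $L_U(W)$ then returns each $g_i$. Theorem~\ref{thm:additive} bounds the cost of these three stages and of their inverses.
\end{proof}

For a chain $0=W_0\subset\cdots\subset W_k=W$ with $\dim W_i=i$, the basis used in \cite{LCH14,LX23} is, up to scalars,
\[
\cB=\Big\{\prod_{i<k}L_{W_i}(x)^{e_i}:\ 0\le e_i<p\Big\}.
\]

\begin{corollary}\label{cor:lch}
Let $n=p^k\ge2$ and $\delta=\delta_1^2/3$. Conversion between the standard basis and $\cB$ takes $O(n(\log n)^{1-\delta})$ operations in either direction.
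\end{corollary}
\begin{proof}
Let $\cA$ consist of the matrices converting the standard basis to $\cB$, for all chains. In the basis $\cB$, MPE on $W$ consists of $k$ stages of Vandermonde blocks of size $p$ \cite[Section~3]{LX23}, so it has depth $O(k)$. By Lemma~\ref{lem:depth}, the conversion has depth $O(k^2)$.

Let $h=\lceil k/2\rceil$ and $U=W_h$. For $i\ge h$ we have $L_{W_i}=L_{L_U(W_i)}\circ L_U$. The conversion is therefore the $L_U$-adic expansion followed by the Kronecker product of the conversions for the induced chains in $L_U(W)$ and $U$. By Corollary~\ref{cor:adic}, Lemma~\ref{lem:rec} applies with $\beta=1-\delta_1$ and $I=I_1$.
\end{proof}

\section{Fast Fourier transform via arbitrary subgroups of $\PGL_2(q)$}\label{sec:groups}
In this section we work over $\F_{q^2}$, which costs a constant factor. Let $\mu_d$ be the group of $d$-th roots of unity, where $p\nmid d$. By Dickson's classification \cite{Dic01,Fab11}, a subgroup of $\PGL_2(q)$ of order greater than $60$ is conjugate in $\PGL_2(q^2)$ to one of the following:
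\begin{itemize}
\item[(a)] an affine group $\{x\mapsto\zeta x+w:\zeta\in\mu_d,\ w\in W\}$, where $W$ is a possibly zero subspace with $\mu_dW=W$;
\item[(b)] a dihedral group containing $\{x\mapsto\zeta x:\zeta\in\mu_d\}$ with index two;
\item[(c)] $\PSL_2(q_0)$ or $\PGL_2(q_0)$, where $\F_{q_0}\subseteq\F_q$.
\end{itemize}

We need two more standard subroutines on polynomials of degree less than $n$. The \emph{M\"obius substitution}
\[
f(x)\longmapsto(a_3x+a_4)^{n-1}f\Big(\frac{a_1x+a_2}{a_3x+a_4}\Big)
\]
is a product of boundedly many scalings, reversals and Taylor shifts. It transports MPE on a subset of $\PP^1$ to MPE on its preimage, up to nonzero scalars. Next, MPE on a geometric progression of length $n$ reduces to one product of polynomials of degree $O(n)$, by Bluestein's method \cite{Blu70} with the identity $ij=\binom{i+j}2-\binom i2-\binom j2$. By Lemmas~\ref{lem:tools} and~\ref{lem:shift}, both subroutines take $O(n(\log n)^\gamma)$ operations.

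\begin{theorem}\label{thm:groups}
Let $G\le\PGL_2(q)$ have order $n\ge2$, and let $\calP\subseteq\PP^1(\F_q)$ be an orbit of size $n$. Then MPE and interpolation on $\calP$ in the standard basis take $O(n(\log n)^{1-\delta_1})$ operations.
\end{theorem}
\begin{proof}
We may assume $n>60$. After a M\"obius substitution, $G$ is one of the groups (a)--(c). In each case $\infty$ has a nontrivial stabilizer, so $\infty\notin\calP$. Fix $\alpha\in\calP$. We describe MPE in boundedly many stages. Each stage consists of subproblems of total length $O(n)$ with cost per entry $O((\log n)^{1-\delta_1})$.

\emph{Case (a).} The orbit is the union of the cosets $\zeta\alpha+W$, $\zeta\in\mu_d$. By Corollary~\ref{cor:adic}, write $f=\sum_{i<|W|}x^ig_i(L_W(x))$ with $\deg g_i<d$. Since $\zeta W=W$, we have $L_W(\zeta\alpha)=\zeta^{|W|}L_W(\alpha)$. These $d$ values form a geometric progression, on which we evaluate every $g_i$. For each $\zeta$ this gives a polynomial of degree less than $|W|$ that agrees with $f$ on $\zeta\alpha+W$. We evaluate it by Theorem~\ref{thm:additive}.

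\emph{Case (b).} The orbit is the union of two cosets of $\mu_d$. For each coset $\alpha'\mu_d$, reduce $f$ modulo $x^d-\alpha'^d$ in $O(n)$ operations and evaluate on a geometric progression.

\emph{Case (c).} Every point of $\F_{q_0^2}$ has a nontrivial stabilizer in $G$, so $\alpha\notin\F_{q_0^2}$. The $\PGL_2(q_0)$-orbit of $\alpha$ thus has size $q_0^3-q_0\le2n$. It contains $\calP$, and we evaluate on all of it. Under the affine group of $\F_{q_0}$ it splits into the orbits of the $q_0+1$ points
\[
\alpha_\infty=\alpha,\qquad\alpha_a=\frac1{\alpha-a}\quad(a\in\F_{q_0}).
\]
Put $y=x^{q_0}-x$ and $z=y^{q_0-1}$. The function $z$ is constant on each of these smaller orbits. Rearranging the $y$-adic expansion from Corollary~\ref{cor:adic} gives
\[
f=\sum_{i<q_0}\ \sum_{l<q_0-1}x^iy^lg_{il}(z),\qquad\deg g_{il}\le q_0.
\]
From $y(\alpha_a)=-y(\alpha)/(\alpha-a)^{q_0+1}$ we obtain
\[
z(\alpha_a)=\frac{z(\alpha)}{(\alpha-a)^{q_0^2-1}}=z(\alpha)\,\frac{\alpha-a}{\alpha^{q_0^2}-a}.
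\]
As $\alpha\notin\F_{q_0^2}$, the right side is a nonconstant M\"obius function of $a$. Its value at $a=\infty$ is $z(\alpha_\infty)$. We can therefore evaluate each $g_{il}$ at all $q_0+1$ values $z(\alpha_a)$ by a M\"obius substitution and MPE on $\F_{q_0}\cup\{\infty\}$. For the latter, read off the top coefficient, reduce modulo $x^{q_0}-x$ and apply Theorem~\ref{thm:additive}. For each $a$ we now have a polynomial of degree less than $q_0(q_0-1)$ that agrees with $f$ on the affine orbit of $\alpha_a$. It is already in $y$-adic form, and we finish as in case (a).

\emph{Interpolation.} Put $N(x)=\prod_{v\in\calP}(x-v)$. By the transposition principle \cite[Theorem~13.20]{BCS97}, the transpose of an $n\times n$ matrix can be applied with only $O(n)$ more operations than the matrix itself. We can thus compute
\[
\sigma_i=\sum_{v\in\calP}\frac{f(v)}{N'(v)}\,v^i\qquad(0\le i<n)
\]
within the stated bound. By Lagrange's formula, $f$ is the polynomial part of $N(x)\sum_{i<n}\sigma_ix^{-i-1}$. It is found by one multiplication.
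\end{proof}

Theorem~\ref{thm:additive}, Corollary~\ref{cor:lch} and Theorem~\ref{thm:groups} prove Theorem~\ref{thm:main} with $\delta=\delta_1^2/3$.

\section{Conclusion}\label{sec:conclusion}
In fixed characteristic, every orbit of full size of a subgroup of $\PGL_2(q)$ admits evaluation and interpolation in the standard basis in $O(n(\log n)^{1-\delta})$ operations after precomputation. In particular, Reed--Solomon codes on these sets can be encoded in $o(n\log n)$ operations. Our bounds are not uniform in $p$, so they give nothing for large prime fields. We also leave open whether MPE on every subspace can be done at the cost of a bounded number of polynomial multiplications.

\appendix
\section{Kronecker products and multiplication in characteristic $p$}\label{sec:appendix}
We prove Lemma~\ref{lem:tools} because \cite{OAI26} is stated only over $\mathbb C$. The exchange network, the synchronization of layers and the treatment of Toeplitz matrices follow that paper, which credits the network to its companion \emph{Integer multiplication below $n\log n$}. We replace its triples by the set systems of Frankl and Wilson \cite{FW81}, and we obtain roots of unity as in \cite{HHL17}.

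\begin{lemma}\label{lem:network}
Let $\ell>p$ be a prime, let $\zeta\in\overline\F_p$ have order $\ell$, and put $F=(\zeta^{ab})_{a,b\in\F_\ell}$. Then $c(F^{\otimes k})=O(k^\theta)$ over $\F_p(\zeta)$ for some $\theta\in(0,1)$. Both $\theta$ and the implied constant depend only on $p$ and $\ell$.
\end{lemma}
\begin{proof}
\emph{The set system.} Let $S,T$ range over the $(2p-1)$-subsets of $\{1,\dots,m-1\}$, and let $\nu$ be their number. Write $S\sim T$ if $|S\cap T|=p-1$, and let $e$ be the number of such ordered pairs. Put $\Gamma_{ST}=\binom{|S\cap T|}{p-1}\in\F_p$. By Lucas's theorem, $\Gamma_{ST}$ is $1$ if $S=T$ or $S\sim T$, and $0$ otherwise. Since $\Gamma_{ST}$ counts common $(p-1)$-subsets, $\Gamma$ has rank at most $\rho=\binom{m-1}{p-1}$. Fix $m$ so large that $2\nu>3m\rho$.

On $\F_\ell^m$ take the nondegenerate form $\langle\xi,\xi'\rangle=\sum_{i<m}\xi_i\xi_i'-(p-1)\xi_m\xi_m'$. Let $v_S$ be the indicator vector of $S\cup\{m\}$. Then $\langle v_S,v_S\rangle=p\ne0$, and $\langle v_S,v_T\rangle=0$ if $S\sim T$. Put $Q(\xi)=\langle\xi,\xi\rangle$ and $P_S(\xi)=\langle v_S,\xi\rangle^2/p$. For $S\sim T$, the quadratic forms $P_S$, $Q-P_S$ and $Q-P_S-P_T$ have ranks $1$, $m-1$ and $m-2$.

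\emph{The operators.} Consider arrays with $m$ axes, each indexed by $\F_\ell^s$. A \emph{step} applies $F^{\otimes s}$ along one axis of one array. For a quadratic form $P$ on $\F_\ell^m$, let $\Phi_P$ be the operator that multiplies the Fourier transform of an array at $(\xi^{(1)},\dots,\xi^{(s)})\in(\F_\ell^m)^s$ by $\prod_i\zeta^{P(\xi^{(i)})}$. Then $\Phi_P\Phi_{P'}=\Phi_{P+P'}$.

For $t\ne0$, completing the square shows that the $(a,b)$ entry of $F^{-1}\mathrm{diag}(\zeta^{t\xi^2})F$ is a nonzero constant times $\zeta^{-(a-b)^2/(4t)}$. So this matrix equals $F$ up to monomial factors on both sides. A linear change of variables in $P$ conjugates $\Phi_P$ by a permutation. By diagonalizing $P$, we see that $\Phi_P$ equals $\mathrm{rank}(P)$ steps on distinct axes, up to monomial factors.

\emph{One round.} Given arbitrary arrays $X_S$, $Y_S$ and $R_{ST}$ ($S\sim T$), compute
\begin{align*}
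X'_T&=\Phi_{Q-P_T}X_T, & H_S&=\sum_T\Gamma_{ST}\,\Phi_{-Q}X'_T,\\
R^*_{ST}&=\Phi_{Q-P_S-P_T}(\Phi_{P_T}R_{ST}+X_T), & R'_{ST}&=\Phi_{P_S}R^*_{ST}-X'_T,
\end{align*}
and
\[
Y'_S=\Phi_{Q-P_S}\Big(Y_S+H_S+\sum_{T\sim S}R_{ST}\Big)-\sum_{T\sim S}R^*_{ST}.
\]
By the rank bound, all the $H_S$ together need only $\rho$ applications of $\Phi_{-Q}$. The round thus takes at most $2\nu(m-1)+em+\rho m$ steps, and $O(1)$ further operations per entry. Since $H_S=\Phi_{-P_S}X_S+\sum_{T\sim S}\Phi_{-P_T}X_T$, its outputs are
\[
X'_S=\Phi_{Q-P_S}X_S,\qquad Y'_S=\Phi_{Q-P_S}(Y_S+\Phi_{-P_S}X_S),\qquad R'_{ST}=\Phi_QR_{ST}.
\]

For each $S$ choose coordinates in which $P_S=\xi_1^2/p$ and $Q-P_S$ is diagonal in $\xi_2,\dots,\xi_m$, and reindex $X_S$ and $Y_S$ accordingly. Then $\Phi_{-P_S}$ is an operator $C$ on the first axis, and $\Phi_{Q-P_S}$ acts on the other axes. After compensating for monomial factors, the round has the following effect. It replaces $(X_S,Y_S)$ by $(X_S,Y_S+CX_S)$, applies $F^{\otimes s}$ along the other $m-1$ axes of both arrays, and applies $F^{\otimes s}$ along all $m$ axes of each $R_{ST}$. If we negate all the forms, and negate $X_S$ before and after, then $C$ is replaced by $-C^{-1}$.

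\emph{Three rounds.} Now give each of the $w=2\nu+e$ arrays $3m$ axes. Perform three rounds, exchanging the roles of $X$ and $Y$ and using $-C^{-1}$ in the second. The rounds share the first axis of $X_S$ and $Y_S$, and otherwise use disjoint sets of axes. On the shared axis they give
\[
(X,Y)\mapsto(X,Y+CX)\mapsto(-C^{-1}Y,Y+CX)\mapsto(-C^{-1}Y,CX).
\]
As $C^{\pm1}$ equals $F^{\otimes s}$ up to monomial factors, this axis has been transformed too. Two axes of each $X_S$ and $Y_S$ remain, and we transform them directly. We have applied $F^{\otimes3ms}$ to $w$ arbitrary arrays in at most $3mw-2\nu+3m\rho\le3mw-1$ steps.

\emph{Recursion.} Fix $k_0$ with $\ell^{k_0}\ge w$. For large $k$ put $s=\lfloor(k-k_0)/(3m)\rfloor$, and apply $k-3ms$ factors of $F^{\otimes k}$ directly. This leaves between $w$ and $\ell^{k_0+3m}$ arrays with $3m$ axes. Treat $w$ of them as above, and use $3m$ steps on each of the others. With $\eta=\ell^{-k_0-3m}$ we get
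\[
c(F^{\otimes k})\le(3m-\eta)\,c(F^{\otimes s})+O(1).
\]
The lemma follows with $\theta=\log_{3m}(3m-\eta)$.
\end{proof}

Take $\ell$ to be the least prime above $p$, and put $\gamma=(1+\theta)/2$.

\begin{proof}[Proof of Lemma~\ref{lem:tools}(1)]
We prove the stronger bound $O(\Delta t^\theta)$. Let $\mathcal D$ be the diagonal subgroup of $\GL_\ell(\overline\F_p)$. The subgroup generated by the connected groups $\mathcal D$ and $F^{-1}\mathcal DF$ is closed and connected \cite[Section~7.5]{Hum75}. Its Lie algebra contains all diagonal matrices and all circulant matrices, including the all-ones matrix. It is stable under conjugation by $\mathcal D$, which acts on the off-diagonal matrix units by distinct nontrivial characters. So it contains all matrix units, and the subgroup is $\GL_\ell(\overline\F_p)$. Every fixed $A$ in this group is therefore a word in $F^{\pm1}$ and diagonal matrices. As $F^{-1}$ is a monomial matrix times $F$, Lemma~\ref{lem:network} gives $c(A^{\otimes k})=O(k^\theta)$.

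Let $J=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, and fix $a$ with $2^a\ge\ell$. The matrix $J^{\otimes a}$ is a product of elementary matrices. After reordering coordinates, each has the form $A\oplus I$ with $A\in\GL_\ell(\F_p)$. Moreover, $(A\oplus I)^{\otimes k}$ is a direct sum of matrices $A^{\otimes i}$ with $i\le k$. Hence $c(J^{\otimes k})=O(k^\theta)$. The constants used lie in one fixed finite extension of $\F_p$. Simulating that extension costs a constant factor, so the bound holds over $\F_p$ and thus over $K$.

By the Bruhat decomposition, every invertible $2\times2$ matrix is $M_0J^{\epsilon_1}M_1J^{\epsilon_2}M_2$ with $M_i$ monomial and $\epsilon_i\in\{0,1\}$. So each $A_i$ is an alternating product of $O(\Delta)$ monomial matrices and direct sums of copies of $J$ and $(1)$. Pad these products to a common length and take Kronecker products position by position. Each resulting factor is either monomial or, up to reordering, a direct sum of matrices $J^{\otimes i}$ with $i\le t$. Its cost per entry is $O(t^\theta)$.
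\end{proof}

\begin{lemma}\label{lem:dft}
If $\zeta\in K^*$ has order $d\ge2$, then $(\zeta^{ij})_{0\le i,j<d}$ has depth $O(\log^3d)$.
\end{lemma}
\begin{proof}
Put $u_i=\prod_{l=1}^i(\zeta^l-1)$, which is nonzero for $i<d$. Newton interpolation at $1,\zeta,\zeta^2,\dots$ gives
\[
\zeta^{ij}=u_iu_j\sum_{l\le\min(i,j)}\frac1{u_{i-l}}\cdot\frac{\zeta^{l(l-1)/2}}{u_l}\cdot\frac1{u_{j-l}}.
\]
It therefore suffices to bound the depth of a lower unitriangular Toeplitz matrix of size $d<q$. We may assume $d\ge3p+2$. Split the matrix into halves:
\[
\begin{pmatrix}T_1&0\\H&T_2\end{pmatrix}=\begin{pmatrix}T_1&0\\0&T_2\end{pmatrix}\begin{pmatrix}I&0\\T_2^{-1}H&I\end{pmatrix}.
\]
By induction, it is enough to show that the last factor has depth $O(\log^2d)$.

Both $T_2^{-1}$ and $H$ are Toeplitz. Cut each half into $O(1)$ intervals of length at most $s=\lfloor d/(3p+2)\rfloor$. The last factor becomes $O(1)$ updates $y\leftarrow y+H_2H_1x$, where $x$ and $y$ occupy disjoint intervals and $H_1,H_2$ are Toeplitz with at most $s$ rows and columns. Choose a subspace $V$ with $3s\le|V|<3ps$. Each $H_i$ computes some coefficients of a polynomial product of degree less than $3s$. It is therefore a submatrix of $\Ev_V^{-1}D_i\Ev_V$ for a diagonal matrix $D_i$. Passing the outputs of $H_1$ to the inputs of $H_2$ is a diagonal matrix followed by a permutation. Write each of these three diagonal matrices as a sum of two invertible ones. Then $H_2H_1$ is a sum of eight matrices $\pi M\iota$, where $\pi$ and $\iota$ are a coordinate projection and inclusion, and $M$ has size $|V|$ and depth $O(\log^2d)$ by Lemma~\ref{lem:depth}.

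Since $2s+|V|\le d$, we can borrow a vector $w$ of $|V|$ coordinates disjoint from $x$ and $y$. The updates
\[
y\leftarrow y-\pi Mw,\qquad w\leftarrow w+\iota x,\qquad y\leftarrow y+\pi Mw,\qquad w\leftarrow w-\iota x
\]
add $\pi M\iota x$ to $y$ and restore $w$. The second and fourth are layers. Each of the other two consists of $M$, one layer and $M^{-1}$. The total depth is $O(\log^2d)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tools}(2)]
Let $n$ be large. By \cite[Theorem~3]{APR83}, there is an integer $\lambda\le(\log n)^{O(\log\log\log n)}$ such that the product of the primes $d$ with $d-1\mid\lambda$ exceeds $pn$. Multiply these primes together one at a time, omitting $p$, and stop just before the product exceeds $n/\lambda$. This gives $D=d_1\cdots d_t$ with
\[
\frac n{\lambda(\lambda+1)}<D\le\frac n\lambda,\qquad D\mid p^\lambda-1,\qquad t\le\log_2n.
\]
Choose a multiple $\Lambda$ of $\lambda$ with $8n/D\le\Lambda\le9n/D$. Then $\log\Lambda=O((\log\log n)^2)$. The ring $R=K\otimes_{\F_p}\F_{p^\Lambda}$ is the quotient of $K[z]$ by a polynomial of degree $\Lambda$. Cut each of the two factors into at most $D/2$ pieces with $\lfloor\Lambda/2\rfloor$ coefficients, and view the pieces as elements of $R$. The product is recovered in $O(n)$ additions from a cyclic convolution of length $D$ over $R$.

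By Good's theorem \cite{Goo58}, the Fourier matrix of order $D$ over $\F_{p^\Lambda}$ is, up to permutations, a Kronecker product of Fourier matrices of orders $d_1,\dots,d_t$. Apply Lemma~\ref{lem:dft} and the bound $O(\Delta t^\theta)$ over this field. They show that the convolution takes $O(Dt^\theta\log^3\Lambda)$ operations in $R$. Each costs $O(\Lambda\log^2\Lambda)$ operations in $K$ by \cite{CK91}. The total is
\[
n(\log n)^\theta(\log\log n)^{O(1)}=O(n(\log n)^\gamma).
\]
Finally, reducing a polynomial of degree less than $2n$ modulo a fixed $N$ of degree $n$ takes two more multiplications by fixed polynomials, once the power series inverse of the reversal of $N$ has been precomputed.
\end{proof}

\end{document}
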